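# Envy-Free Cake-Cutting with Comparable Entitlements: The Number of Cuts is Superlinear but Subquadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among $n$ agents with equal entitlements, $n-1$ cuts suffice to divide a cake without envy. For arbitrary real entitlements, the known upper bound is quadratic in $n$. This paper proves that $n^{1/2+o(1)}/t_{\min}$ cuts always suffice, where $t_{\min}$ is the smallest entitlement. In particular, $n^{3/2+o(1)}$ cuts suffice when the entitlements are within a constant factor of each other. It also proves that $\Omega(n\log n/\log\log n)$ cuts may be necessary, even when the entitlements are arbitrarily close to equal.

## 1. Introduction

A division of a cake is *envy-free* if no agent prefers another agent's piece to her own. Stromquist [15] and Woodall [17] proved that $n$ agents with equal rights always have an envy-free division into $n$ intervals. For such agents, removing envy requires no fragmentation at all.

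Rights are rarely exactly equal. Suppose that a cooperative divides its land, and that some members hold 1000 shares while others hold 1001. A member then has a justified complaint if she thinks that someone else received more value per share. In general, agent $i$ has an entitlement $t_i$, and a division is *$t$-envy-free* if every agent thinks that her own piece has the largest value per unit of entitlement. The subject of this paper is the following question:

> *How many cuts does an exactly envy-free division need when the entitlements are different but of comparable size?*

Two standard methods give upper bounds. If the entitlements have a common denominator $D$, one can replace agent $i$ by $Dt_i$ clones and divide among the clones with $D-1$ cuts. This bound can be arbitrarily large for nearly equal entitlements, and it does not apply to irrational ones. Alternatively, $n-1$ applications of the Stromquist–Woodall theorem [16] produce pieces on whose values everybody agrees, using $2(n-1)^2$ cuts.

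More is known about the weaker requirement of proportionality, under which agent $i$ only needs a fraction $t_i$ of her total value. Segal-Halevi [14] proved that $2n-2$ cuts may be necessary and that $O(n\log n)$ are sufficient. Crew, Narayanan and Spirkl [6] reduced the upper bound to $3n-4$. Both upper bounds recurse on smaller groups of agents, and neither controls envy between groups.

Envy-freeness with entitlements has been studied for two agents on a pie [3], and with respect to its cost in welfare [5]. Kawase, Roy and Sanpui [10] obtain a subquadratic bound for envy-free pieces of equal length, but their agents have equal entitlements. For the question above, the best published bounds appear to be $2n-2$ from below and $\min\{D-1,\,2(n-1)^2\}$ from above. This paper improves both.

- **Lower bound:** $\Omega(n\log n/\log\log n)$ cuts may be necessary. This holds for almost every vector of entitlements that are within a fixed factor of each other. It also holds when half the agents have $n$ shares and half have $n+1$ (Section 3).
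- **Upper bound:** $n^{1/2+o(1)}/t_{\min}$ cuts are always sufficient. This is $n^{3/2+o(1)}$ for entitlements within a fixed factor of each other, whether or not they are rational (Section 4).

Thus an arbitrarily small inequality in rights makes envy-freeness asymptotically more expensive than proportionality. For comparable rights, however, it remains polynomially cheaper than the consensus method. The two bounds do not match.

The results concern the cuts in the final division, and the upper bound is an existence theorem. With irrational entitlements, no protocol with a bounded number of queries exists even for proportionality [4].

## 2. Definitions

The cake $C$ is a bounded interval. Each agent $i\in\{1,\dots,n\}$ has a finite nonatomic measure $V_i$ on $C$ and an entitlement $t_i>0$, where $\sum_i t_i=1$. The smallest and largest entitlements are $t_{\min}$ and $t_{\max}$.

A *division with $K$ cuts* partitions all of $C$ into $K+1$ intervals and gives each interval to an agent. Endpoints are ignored. Let $X_i$ be the union of the intervals of agent $i$. The division is *$t$-envy-free* if
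$$\frac{V_i(X_i)}{t_i}\ \ge\ \frac{V_i(X_j)}{t_j}\qquad\text{for all } i,j.$$
Let $K(t)$ be the least $K$ such that, for all measures $V_1,\dots,V_n$, there is a $t$-envy-free division with at most $K$ cuts.

The length of a set $X$ is $|X|$. Logarithms are to base 2, and $\tilde O$ hides a fixed power of $\log n$.

## 3. Lower Bound

**Theorem 1.** *Fix $R\ge1$. Suppose that $t_{\max}\le R\,t_{\min}$, and that there are at least $n/4$ disjoint pairs of agents $(j,j')$ for which $t_{j'}/t_j$ is not a fraction with denominator at most $\log n$. Then*
$$K(t)=\Omega\!\left(\frac{n\log n}{\log\log n}\right).$$

The proof places the valuations on a grid of high dimension. Two agents at the same grid point who have few intervals must receive noticeably different pieces. Envy-freeness makes these differences add up along every grid line, until they exceed what few intervals can achieve.

*Proof.* Let $n$ be large. For an integer $r$, put
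$$d=4r,\qquad A=\lceil 400Rr^2\rceil,\qquad \eta=\frac1{25r}.$$
Take the largest $r$ with $A^d\le n/8$. Then $r=\Theta(\log n/\log\log n)$, so $1/\eta\le\log n$.

*The length of the cake.* Call one of the given pairs $(j,j')$ *bad* for a real number $Q>0$ if there are integers $x,x'$ with
$$|x-Qt_j|\le 2r\qquad\text{and}\qquad |x\,t_{j'}/t_j-x'|<\eta .$$
Consider the integers $x$ for which $x\,t_{j'}/t_j$ is within $\eta$ of an integer. Their density is $2\eta$ if the ratio is irrational. It is at most $2\eta+1/b\le3\eta$ if the ratio has reduced denominator $b>\log n$. So the set of $Q$ for which the pair is bad has upper density at most $12r\eta<1/2$. By averaging, there is a $Q$ for which at least $n/8$ pairs are not bad. Let $C=[0,Q]$.

*The valuations.* Cut the line into cells of length $1/d$, and give them the types $1,\dots,d$ cyclically. Let $\nu_c$ have density $d$ on the cells of type $c$ and density $0$ elsewhere. For every interval $I$:

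- $\nu_c(I)$ differs from $|I|$ by at most $1$;
- $\nu_c(I)$ is an integer, unless an endpoint of $I$ lies inside a cell of type $c$.

At each point $a\in\{1,\dots,A\}^d$, place $\lfloor n/(8A^d)\rfloor$ pairs that are not bad. At least $n/16$ pairs are placed. An agent at $a$ has the valuation
$$V_a(X)=|X|+\varepsilon\sum_{c=1}^d a_c\,\nu_c(X).$$
All other agents value a piece by its length.

Consider a $t$-envy-free division. All densities lie in $[1,1+\varepsilon Ad]$, so the numbers $|X_j|/t_j$ are within a factor $1+\varepsilon Ad$ of each other. Their $t$-weighted average is $Q$. Fix $\varepsilon>0$ small enough that this forces $\big||X_j|-Qt_j\big|\le1$ for all $j$.

*Monotonicity.* Define the *$c$-score* of agent $j$ as $s_c(j)=\nu_c(X_j)/t_j$. Suppose that $i$ and $j$ lie on the same grid line in direction $c$, and that $j$ has the larger $c$-th coordinate. Then $V_j-V_i$ is a positive multiple of $\nu_c$. Adding the two no-envy inequalities between them, as is usual in mechanism design [13], gives
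$$s_c(i)\le s_c(j).\tag{1}$$

*Counting.* Call a grid point *cheap* if some pair $(j,j')$ placed there receives at most $r$ intervals in total. Fix one such pair at each cheap point. For every $c$ we have $|\nu_c(X_j)-Qt_j|\le r+1\le2r$, and likewise for $j'$. So both $c$-scores are within $2r/t_{\min}$ of $Q$.

The intervals of the pair have at most $2r=d/2$ endpoints. Hence, for at least $d/2$ types $c$, both $\nu_c(X_j)$ and $\nu_c(X_{j'})$ are integers. Since the pair is not bad, these types satisfy
$$|s_c(j)-s_c(j')|\ge\eta/t_{\max}.\tag{2}$$

On a grid line in direction $c$, consider the intervals spanned by the two $c$-scores of each fixed pair. By (1) they have disjoint interiors. So the number of cheap points on the line that satisfy (2) is at most
$$\frac{4r/t_{\min}}{\eta/t_{\max}}\le 100Rr^2\le \frac A4 .$$
There are $dA^{d-1}$ lines, and each cheap point is counted on at least $d/2$ of them. Therefore at most $A^d/2$ points are cheap. It follows that at least $n/32$ pairs receive more than $r$ intervals each, so at least $nr/32-1$ cuts are needed. ∎

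## 4. Upper Bound

**Theorem 2.** *For every entitlement vector $t$,*
$$K(t)\ \le\ \frac{\sqrt n}{t_{\min}}\cdot 2^{O\left(\sqrt{\log n\,\log\log n}\right)},$$
*with an absolute implied constant. The same bound holds when the $V_i$ are finite nonatomic signed measures, so parts of the cake may be undesirable.*

The proof has three steps.

1. Allow fractional and even negative shares. Then one can arrange that agent $i$ prefers her share to that of $j$ by a definite margin. The margin is proportional to the distance of her valuation from a low-dimensional space $W_j$.
2. Remove the negative shares by raising the valuations, each agent's only where she receives nothing.
3. Round the fractions to pieces. The rounding of $j$'s share is exact for the measures in $W_j$, and its other errors fit inside the margins.

Throughout, $n$ is large. Bounded $n$ is covered by the consensus method, applied to the positive and negative parts of the $V_i$. Besides the fixed-point theorems of Brouwer and Kakutani and Hoeffding's inequality, four known results are used.

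**Theorem** (Ball, Carlen and Lieb [1]). *If $1<p\le2$ and $\|a\|_p=\|b\|_p=1$, then $2-\|a+b\|_p\ge\frac{p-1}{4}\|a-b\|_p^2$.*

**Theorem** (Bartal [2]). *There is a constant $c_0$ with the following property. Every pseudometric space on at most $n$ points has a random partition into sets of diameter at most $1/10$, such that each ball of radius $\gamma$ is split with probability at most $c_0\gamma\log n$.*

**Theorem** (Hobby and Rice [8]). *Given $d$ signed measures with integrable densities on an interval, at most $d$ cuts suffice to divide the interval into two sets that bisect each of the measures.*

**Theorem** (Lovett and Meka [11]). *Let $b_l\in\mathbb R^P$ and $c_l\ge0$ be finitely many vectors and numbers with $\sum_l e^{-c_l^2/16}\le P/16$. Then some $y\in[-1,1]^P$ has at least $P/2$ coordinates equal to $\pm1$ and satisfies $|\langle b_l,y\rangle|\le c_l\|b_l\|_2$ for all $l$.*

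In [11] the coordinates are only arbitrarily close to $\pm1$. The form above follows by compactness.

### 4.1 Envy-freeness with a margin

In the next lemma, $v_i$ stands for the valuation of agent $i$, and $\xi_j$ for the share of agent $j$.

**Lemma 1.** *There is an integer $\kappa=2^{O(\sqrt{\log n\log\log n})}$ with the following property. For any vectors $v_1,\dots,v_n$ in a finite-dimensional real normed space $E$, there are linear functionals $\xi_j$ of norm at most $\kappa$ and subspaces $W_j$ of dimension at most $\kappa$ such that*
$$\xi_i(v_i)-\xi_j(v_i)\ \ge\ \operatorname{dist}(v_i,W_j)\qquad\text{for all } i,j.\tag{3}$$

Call the left side of (3) the *margin* of $(i,j)$. Margins add when systems of functionals are added. The proof repeatedly splits the agents into classes, with good margins between different classes. The next lemma provides one such split. Its first step is a centering of unit vectors, in the spirit of the geometric median and of Forster's transform [7].

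**Lemma 2.** *Let $(v_i)_{i\in S}$ be at most $n$ vectors in $E$, and let $S_1,\dots,S_m$ be disjoint subsets of $S$. There are a subspace $W$ of dimension at most $m$, functionals $(\xi_j)_{j\in S}$ of norm at most $10$, and a pseudometric $\delta$ on $S$ such that:*

*(a) the margin of every pair $(i,j)$ is at least $\delta(i,j)^2\operatorname{dist}(v_i,W)/(10\log n)$;*

*(b) if $U\subseteq S_l$ has at least two elements and diameter less than $1/8$, then $\#U\le0.9\,\#S_l$.*

*Proof.* Fix $0<\varepsilon\le0.05$. It suffices to prove the lemma with $\delta\le2$ and with an additive error of $11\varepsilon$ in (a). Indeed, as $\varepsilon\to0$, the subspaces, functionals and pseudometrics converge along a subsequence, and the limit satisfies (a) and (b).

*Centering.* For $z\in E^m$, define the norm
$$\|v\|_z=\min_{c\in\mathbb R^m}\Big(\big\|v-\textstyle\sum_l c_lz_l\big\|+\varepsilon\|c\|_1\Big).$$
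It depends continuously on $z$. The right side of the following system is therefore bounded and continuous in $z$, so by Brouwer's theorem the system has a solution:
$$z_l=\sum_{i\in S_l}u_i\quad(l=1,\dots,m),\qquad\text{where } u_i=\frac{v_i}{\max(\|v_i\|_z,\varepsilon)}.$$
Let $W$ be the span of the $z_l$. Then $\operatorname{dist}(v,W)\le\|v\|_z\le\|v\|$ and $\|z_l\|_z\le\varepsilon$. Call $i$ *small* if $\|v_i\|_z<\varepsilon$, and *large* otherwise. Always $\|u_i\|_z\le1$, with equality when $i$ is large.

*The functionals.* Define $p$ by $1/p=1-1/\log n$. Then $p-1\ge1/\log n$, and $\|a\|_1\le2\|a\|_p$ on $\mathbb R^S$. Put $Ta=\sum_i a(i)u_i$, so that $\|Ta\|_z\le2\|a\|_p$. Define another norm by
$$\Phi(v)=\min_{a\in\mathbb R^S}\big(\|a\|_p+10\|v-Ta\|_z\big).$$
It satisfies $\frac12\|v\|_z\le\Phi(v)\le10\|v\|_z$ and $\Phi(u_i)\le1$.

For large $i$, write an optimal decomposition as
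$$u_i=\alpha_iTa_i+e_i,\qquad \|a_i\|_p=1,\qquad \alpha_i+10\|e_i\|_z=\Phi(u_i).$$
Then $\|e_i\|_z\le0.1$. Since $1\le2\alpha_i+0.1$, we have $0.45\le\alpha_i\le1$.

Choose a functional $\xi_i\le\Phi$ with $\xi_i(u_i)=\Phi(u_i)$. Its norm is at most $10$. It satisfies $\xi_i(Ta)\le\|a\|_p$ for all $a$ and $\xi_i(e)\le10\|e\|_z$ for all $e$. Hence $\xi_i(Ta_i)=1$. For small $i$, let $\xi_i=0$.

Put $\delta(i,j)=\|a_i-a_j\|_p$ if both agents are large. Put $\delta(i,j)=2$ if $i\ne j$ and one of them is small.

*Proof of (a).* If $i$ and $j$ are large, then
$$\xi_i(u_i)-\xi_j(u_i)\ \ge\ \alpha_i\big(1-\xi_j(Ta_i)\big)\ \ge\ \alpha_i\big(2-\|a_i+a_j\|_p\big)\ \ge\ \frac{\delta(i,j)^2}{10\log n},$$
by the Ball–Carlen–Lieb inequality. If $i$ is large and $j$ is small, the left side is $\Phi(u_i)\ge1/2$, so the same bound holds. In both cases, multiply by $\|v_i\|_z\ge\operatorname{dist}(v_i,W)$. If $i$ is small, the margin is at least $-10\varepsilon$, and the required amount is at most $\varepsilon$.

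*Proof of (b).* All members of $U$ are large. Fix $j\in U$ and a functional $\zeta\le\|\cdot\|_z$ with $\zeta(u_j)=1$. Then $\zeta(Ta_j)\ge0.9$. For $i\in U$ it follows that $\zeta(Ta_i)\ge0.9-2/8=0.65$, so
$$\zeta(u_i)\ge0.45\cdot0.65-0.1>1/6.$$
Therefore
$$\varepsilon\ \ge\ \zeta(z_l)\ \ge\ \#U/6-(\#S_l-\#U).$$
This gives $\#U\le\frac67(\#S_l+\varepsilon)\le0.9\,\#S_l$. ∎

*Proof of Lemma 1.* Put
$$m=2^{\lceil\sqrt{\log n\log\log n}\,\rceil},\qquad \ell=\Big\lceil\frac{\log n}{\log m}\Big\rceil,\qquad \tau=7\log m,\qquad \gamma=\frac1{4c_0\ell\tau\log n}.$$
Note that $\ell\tau=O(\log n)$.

*One level.* Given a set $S$ of agents, start with the single class $S$ and repeat the following step $\tau$ times.

- Call a class *active* if its size exceeds $\max(1,\#S/m)$. There are at most $m$ active classes. Apply Lemma 2 to $S$ and these classes.
- Draw a Bartal partition for $\delta$, and use it to subdivide the active classes.
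- Discard those members of active classes whose ball of radius $\gamma$ was split.

Two surviving agents that are separated in a step are at distance at least $\gamma$ in that step. Add the $\tau$ subspaces. Add the $\tau$ systems of functionals, and multiply the sum by $10\log n/\gamma^2$. Since $0.9^{\tau}\le1/m$, the outcome is as follows.

- The classes have size at most $\max(1,\#S/m)$, and each agent is discarded with probability at most $1/(4\ell)$.
- The subspace $W$ has dimension at most $m\tau$. The functionals $\xi_j$ have norm at most some $B=O(\log^6n)$, where $B\ge1$.
- All margins are nonnegative. The margin of $(i,j)$ is at least $\operatorname{dist}(v_i,W)$ if $i$ and $j$ survive in different classes.

*Recursion.* We claim the following for $0\le s\le\ell$, in every finite-dimensional normed space. If $\#S\le\min(n,m^s)$, a random construction discards each agent with probability at most $s/(4\ell)$ and achieves (3) among the survivors. Its functionals have norm at most $(4B)^s$, and its subspaces have dimension at most $1+sm\tau$.

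For $s=0$, take $\xi_j=0$ and $W_j=\operatorname{span}(v_j)$. For $s>0$, perform one level. Then apply the claim for $s-1$ to each class, in the quotient space $E/W$. Pulling back to $E$ gives subspaces $W_j\supseteq W$ and functionals $\xi'_j$ with
$$|\xi'_j(v)|\le\rho\operatorname{dist}(v,W),\qquad \rho=(4B)^{s-1}.$$
Use the functionals $(1+2\rho)\xi_j+\xi_j'$, whose norm is at most $4B\rho$. Within a class, (3) holds by induction, because the margins of $\xi$ are nonnegative. Between classes, the margin is at least
$$(1+2\rho)\operatorname{dist}(v_i,W)-2\rho\operatorname{dist}(v_i,W)\ \ge\ \operatorname{dist}(v_i,W_j).$$
This proves the claim.

*Restoring the discarded agents.* Apply the claim to all agents with $s=\ell$. Give each discarded agent $i$ the zero subspace, and a survivor's functional that is largest at $v_i$. If nobody survives, let all functionals be zero. Now all margins are nonnegative, and each pair satisfies (3) with probability at least $1/2$.

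Take $\lceil2\log n\rceil+1$ independent trials. With positive probability, every pair satisfies (3) in some trial. Adding the functionals and the subspaces of all trials proves the lemma. ∎

From now on, enlarge $\kappa$ if necessary so that $\kappa\ge2^{\sqrt{\log n}}$.

### 4.2 Removing negative shares

Let $C=[0,1]$ be cut into $L$ equal *cells*. None of the bounds below depends on $L$. Let $E$ be the space of signed measures with constant density on each cell, with the norm
$$\|F\|=\max_{y}\,|F([0,y])|.$$
Thus $|F(I)|\le2\|F\|$ for every interval $I$.

A *step function* is a function $x$ that is constant on each cell. Write $F(x)=\int x\,dF$, and let $\operatorname{TV}(x)$ be the sum of the absolute values of the jumps of $x$. The step functions form the dual space of $E$. The dual norm of $x$ is $\operatorname{TV}(x)+|x(1)|$, which is at least $\max|x|$.

The *jump measure* of step functions $x_1,\dots,x_n$ is the nonnegative measure $\mu\in E$ defined as follows. Its mass on a cell is the sum, over $j$, of the absolute jump of $x_j$ at the right end of that cell. The last cell has mass zero.

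**Lemma 3.** *Let $V_1,\dots,V_n\in E$ each have total absolute mass at most $1$, and let $\Lambda>0$. There are measures $F_j\ge V_j$ in $E$, step functions $x_j\ge0$ with $\sum_jx_j=1$, and subspaces $W_j\ni F_j$ of dimension at most $k:=(\kappa+1)(\lceil\log n\rceil+1)$, such that:*

*(a) $F_j=V_j$ on every cell where $x_j>0$;*

*(b) $\displaystyle\frac{F_i(x_i)}{t_i}-\frac{F_i(x_j)}{t_j}\ge\frac\Lambda2\operatorname{dist}(F_i,W_j)$ for all $i,j$;*

*(c) $\operatorname{TV}(x_j)\le2\kappa\Lambda t_j$ and $\mu(x_j)\le2\kappa\Lambda t_j$, where $\mu$ is the jump measure.*

*Proof.* Let $\Xi$ be the set of $n$-tuples of step functions of dual norm at most $\kappa$. For $\xi\in\Xi$, put
$$x_j=t_j\Big(1+\Lambda\sum_l t_l(\xi_j-\xi_l)\Big).\tag{4}$$
These functions sum to $1$, but they may take negative values. They satisfy
$$\operatorname{TV}(x_j)\le2\kappa\Lambda t_j,\qquad \max|x_j-t_j|\le2\kappa\Lambda t_j.$$
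Their jump measure $\mu_\xi$ depends continuously on $\xi$.

For $F\in E^n$ and $\mu\in E$, let $\Gamma(F,\mu)$ be the set of all $\xi\in\Xi$ that satisfy two conditions for every $j$. First, $\mu(\xi_j)=0$. Second, there is a random subspace $W$ of dimension at most $\kappa+1$ such that
$$F_i(\xi_i)-F_i(\xi_j)\ \ge\ \mathbb E\operatorname{dist}(F_i,W)\qquad\text{for all } i.\tag{5}$$
The set $\Gamma(F,\mu)$ is nonempty, by Lemma 1 in $E/\operatorname{span}(\mu)$. It is convex, because distributions can be mixed. The correspondence $\Gamma$ has a closed graph: the subspaces form a compact space, so do the distributions on them, and the distance is jointly continuous.

Let $H$ be the set of $n$-tuples $h$ of nonnegative measures in $E$ with $\sum_jh_j(C)\le2\kappa\Lambda/t_{\min}$. To each $(h,\xi)\in H\times\Xi$, assign the set
$$\Big(\operatorname*{argmin}_{h'\in H}\ \sum_jh'_j(x_j)\Big)\times\Gamma(V+h,\mu_\xi).$$
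The first factor raises an agent's valuation where her share is negative, much as the auctioneer adjusts prices in proofs of market equilibrium. By Kakutani's theorem there is a fixed point $(h,\xi)$. Put $F=V+h$.

By (4) and (5), $F_j(x_j)\ge t_jF_j(C)$. Also, $V_j(x_j)\le t_jV_j(C)+2\kappa\Lambda t_j$. Subtracting and summing over $j$ gives
$$\sum_jh_j(x_j)\ \ge\ t_{\min}\sum_jh_j(C)-2\kappa\Lambda.\tag{6}$$
Suppose that some $x_j$ takes a negative value. Then the minimum over $H$ is negative, and every minimizer has total mass exactly $2\kappa\Lambda/t_{\min}$. This contradicts (6). Hence all $x_j$ are nonnegative and the minimum is $0$. So $h_j(x_j)=0$ for all $j$, which is (a).

For (b), let $W_j$ be the sum of $\lceil\log n\rceil+1$ independent samples of the subspace in (5). By Markov's inequality and a union bound over $i$, some outcome satisfies
$$\operatorname{dist}(F_i,W_j)\le2\big(F_i(\xi_i)-F_i(\xi_j)\big)\qquad\text{for all } i.$$
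By (4) this is (b). The case $i=j$ shows that $F_j\in W_j$.

Finally, $\mu(\xi_l)=0$ for all $l$, so
$$\mu(x_j)=t_j\mu(C)=t_j\sum_l\operatorname{TV}(x_l)\le2\kappa\Lambda t_j.$$
This proves (c). ∎

### 4.3 From fractions to pieces

In this subsection, fix subspaces $W_j\subseteq E$ of dimension at most $k$, where $1\le k\le n$. Fix also measures $\varphi_{ij}\in E$ of norm at most $1$.

A *labeling* of a finite union of intervals divides it into finitely many intervals and gives each to an agent. Its *size* is the number of these intervals. If agent $j$ receives $Y_j$, her *exact values* are $w(Y_j)$ for $w\in W_j$, and her *test values* are $\varphi_{ij}(Y_j)$ for $i=1,\dots,n$. For a lottery over labelings, these terms refer to expectations.

The goal is to preserve all exact values while changing the test values only a little. The first tool is a randomized form of the halving argument of Stromquist and Woodall [16].

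**Lemma 4.** *Let $w_1,\dots,w_d$ be signed measures with bounded densities on an interval $J$, and let $\alpha\in[0,1]$. There is a random union $Y\subseteq J$ of at most $4d+6$ intervals such that $w_l(Y)=\alpha w_l(J)$ for all $l$ with probability one. Moreover, $\mathbb E\,\nu(Y)=\alpha\nu(J)$ for every signed measure $\nu$ with bounded density.*

*Proof.* The cases $\alpha\in\{0,1\}$ are trivial. Suppose that $Y$ works for $\alpha$, and consider an outcome with $r$ intervals. Lay them end to end. Apply the Hobby–Rice theorem to the $w_l$ and to one more measure, which spreads mass $1$ uniformly over each interval.

Each half consists of at most $r/2$ whole intervals and at most $2(d+1)$ fragments. A uniformly random half has the required values for $\alpha/2$, and its complement in $J$ has them for $1-\alpha/2$. Both have at most $r/2+2d+3\le4d+6$ intervals.

This covers all dyadic $\alpha$. For other $\alpha$, take a weak limit of the distributions of the endpoints. ∎

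Next, consider disjoint *blocks*, each a finite union of intervals, and each with a finitely supported lottery over its labelings.

- The *load* $\lambda_j$ of agent $j$ is the expected number of blocks in which she appears.
- The *excess* is the total number of labelings in the supports, minus the number of blocks.
- A block is *pure* if its support is a single labeling, and *mixed* otherwise.

The next lemma uses partial coloring to shrink the supports, as is done for graph sparsification in [12].

**Lemma 5.** *Suppose that all the labelings have size at most $g$. The probabilities can be changed, without enlarging the supports, so that the excess becomes $O(nk)$. The exact values, the loads and the expected total size are preserved. Each test value of agent $j$ changes by $\tilde O(g\sqrt{\lambda_j})$.*

*Proof.* The quantities to be preserved are given by at most $q=nk+n+1$ linear functions of the probabilities. While the excess is larger than $q+n^2$, some direction preserves these and all test values too. Move in that direction until a probability vanishes. So we may assume that the excess is $O(n^2)$.

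Within each block, form as many disjoint pairs of labelings as possible. The total number $P$ of pairs is at least half the excess. For a pair with probabilities $z\le z'$, introduce a variable $y\in[-1,1]$, and change the probabilities to $z+yz$ and $z'-yz$.

The change in a test value of $j$ is linear in the variables. The coefficient of a pair is at most $4gz$ in absolute value, and it is zero unless $j$ appears in one of the two labelings. Since $z^2\le z\le z'$, the coefficient vector has Euclidean norm at most $4g\sqrt{\lambda_j}$.

If $P\ge16(q+1)$, apply the Lovett–Meka theorem, with $c_l=0$ for the preserved functions and $c_l=8\sqrt{\log n}$ for the $n^2$ test values. After replacing $y$ by $-y$ if necessary, at least $P/4$ variables equal $-1$. Each of them removes a labeling, so the excess falls by at least an eighth. After $O(\log n)$ such rounds, $P<16(q+1)$. ∎

The next lemma replaces a lottery over two labelings by a single labeling that is not much larger.

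**Lemma 6.** *Let $A$ and $B$ be labelings of the same set, each of size at most $r$. Let $\alpha\in[0,1]$, and let $g\ge1$ be an integer. There is a labeling of size at most $(1+2/g)r+O(gnk^2)$ that agrees at each point with $A$ or with $B$. Its exact values equal those of the lottery $\alpha A+(1-\alpha)B$. Its test values differ from those of the lottery by $\tilde O(g\sqrt r+gk\sqrt{nk})$.*

*Proof.* The common refinement of $A$ and $B$ has at most $2r$ intervals. Group them into blocks of $g$ consecutive intervals, the last block possibly shorter. In each block, use $A$ with probability $\alpha$ and $B$ otherwise. There are at most $2r/g$ boundaries between blocks, so the expected total size is at most $(1+2/g)r$. All loads are at most $2r$.

Apply Lemma 5. The test values change by $\tilde O(g\sqrt r)$. The pure blocks now have total size at most $(1+2/g)r$, and there are $O(nk)$ mixed blocks.

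Consider a mixed block in which $A$ has probability $\beta$. At most $2g$ agents appear in it. For each such agent $j$, let $A_j$ and $B_j$ be her shares of the block. For each $w$ in a basis of $W_j$, form the signed measure $(\mathbf 1_{A_j}-\mathbf 1_{B_j})\,w$.

Lay the intervals of the block end to end, and apply Lemma 4 to these measures with fraction $\beta$. Use $A$ on the resulting set $Y$ and $B$ on the rest of the block. This labeling has size $O(gk)$ and preserves the exact values. Its error in each test value has mean zero and absolute value $O(gk)$.

Treat the mixed blocks independently. By Hoeffding's inequality and a union bound, in some outcome all $n^2$ total errors are $O(gk\sqrt{nk\log n})$. ∎

**Lemma 7.** *Let $x_j\ge0$ be step functions with sum $1$ and jump measure $\mu$. Suppose that $\operatorname{TV}(x_j)\le t_jM$ and $\mu(x_j)\le t_jM$ for all $j$. Then there is a division with $O(M)+\tilde O(nk^2)$ cuts such that, for all $i$ and $j$:*

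*(a) $X_j$ is contained in the cells where $x_j>0$;*

*(b) $w(X_j)=w(x_j)$ for all $w\in W_j$;*

*(c) $|\varphi_{ij}(X_j)-\varphi_{ij}(x_j)|=\tilde O\big(\sqrt{t_jM}+k\sqrt{nk}\big)$.*

*Proof.* *Blocks.* Scan the cells from left to right, closing a block as soon as its $\mu$-mass reaches $1/2$. Since $\mu(C)\le M$, there are at most $2M+1$ blocks. Let $\operatorname{TV}_J$ denote the variation in the interior of a block $J$. Then $\sum_j\operatorname{TV}_J(x_j)<1/2$.

*Lotteries.* Fix a block $J$, and let $m_j=\min_Jx_j$. Decomposing $x_j-m_j$ into its superlevel sets gives
$$x_j-m_j=\sum_Ic_{j,I}\mathbf 1_I\ \text{ on } J,\qquad c_{j,I}\ge0,\qquad \sum_Ic_{j,I}\le \operatorname{TV}_J(x_j),$$
where $I$ ranges over subintervals of $J$. The last inequality holds because each component of such a superlevel set has an endpoint in the interior of $J$.

Put $\beta=1-\sum_jm_j$. Then $\sum_{j,I}c_{j,I}\mathbf 1_I=\beta$ throughout $J$, and $\beta\le\sum_{j,I}c_{j,I}<1/2$. Label $J$ in two independent steps.

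1. Give all of $J$ to agent $j$ with probability $m_j/(1-\beta)$.
2. Choose at most one pair $(j,I)$, each with probability $c_{j,I}$, and transfer $I$ to $j$.

This labeling has size at most $3$. Every point is transferred with probability $\beta$. So it ends up with agent $j$ with probability $m_j+(x_j-m_j)=x_j$. In particular, every labeling in the support satisfies (a).

Agent $j$ appears in $J$ with probability at most $2m_j+\operatorname{TV}_J(x_j)$. Every block except the last has $\mu$-mass at least $1/2$, so the sum of $m_j$ over all blocks is at most $2\mu(x_j)+1$. Hence $\lambda_j\le5t_jM+2$.

Apply Lemma 5. The test values of $j$ change by $\tilde O(\sqrt{t_jM}+1)$. Keep the labelings of the pure blocks, whose total size is $O(M+1)$.

*The mixed blocks.* Let $C'$ be the union of the mixed blocks. Sample all their lotteries from a single uniform random number, using cumulative probabilities. Since the excess is $O(nk)$, this gives one lottery over $O(nk)$ labelings of $C'$, each of size $O(nk)$.

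Place these labelings at the leaves of a binary tree of depth at most $g$, where $1\le g=O(\log n)$. Working upwards, merge the two children of each node by Lemma 6, in proportion to their total probabilities. This passage from two-point averages to general ones follows the pattern of Hyers and Ulam [9].

Since $(1+2/g)^g\le e^2$, every labeling in the tree has size $\tilde O(nk^2)$. So each merge adds an error of $\tilde O(k\sqrt{nk})$ to the weighted average of the errors of its children. The labeling at the root therefore has the correct exact values, and test errors $\tilde O(k\sqrt{nk})$. At each point it agrees with some leaf, so (a) is preserved. Together with the pure blocks, it forms the required division. ∎

### 4.4 Combining the steps

*Proof of Theorem 2.* Scale each $V_i$ to have total absolute mass at most $1$, and suppose first that all $V_i$ belong to $E$. Apply Lemma 3 with
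$$\Lambda=k^2\sqrt n/t_{\min}.$$
For large $n$ we have $k\le n$. For each pair $i,j$, write
$$F_i=w_{ij}+\operatorname{dist}(F_i,W_j)\,\varphi_{ij},\qquad w_{ij}\in W_j,\quad\|\varphi_{ij}\|\le1.$$

Apply Lemma 7 with $M=2\kappa\Lambda$. The test errors of agent $j$ are $\tilde O(\sqrt{\kappa\Lambda t_j}+k^{3/2}\sqrt n)$. For large $n$ this is at most $\Lambda t_j/2$, because $\Lambda t_j\ge k^2\sqrt n$ and $k\ge\kappa\ge2^{\sqrt{\log n}}$. Therefore
$$\frac{V_i(X_j)}{t_j}\le\frac{F_i(X_j)}{t_j}\le\frac{F_i(x_j)}{t_j}+\frac\Lambda2\operatorname{dist}(F_i,W_j)\le\frac{F_i(x_i)}{t_i}=\frac{F_i(X_i)}{t_i}=\frac{V_i(X_i)}{t_i}.$$
The three inequalities use $V_i\le F_i$, the rounding guarantees, and Lemma 3(b), in that order. The first equality holds because $F_i\in W_i$. The second follows from Lemmas 3(a) and 7(a).

So the division is $t$-envy-free. Its number of cuts is
$$O(\kappa\Lambda)+\tilde O(nk^2)=\frac{\sqrt n}{t_{\min}}\cdot2^{O(\sqrt{\log n\log\log n})}.$$

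For general $V_i$, spread the mass of each cell uniformly over that cell, and apply the case just proved. As $L\to\infty$, the cumulative functions of these measures converge uniformly to those of the $V_i$, which are continuous. The number of cuts stays bounded. Along a subsequence, the sequence of owners is therefore fixed and the cut points converge. The limit division is $t$-envy-free for the $V_i$. ∎

The factor $\sqrt n$ enters the proof at only one place. The mixed blocks require $n^{1+o(1)}$ extra cuts, and the argument does not prevent most of them from touching the piece of a single agent. Their errors then add up like a random walk. This suggests that the lower bound is closer to the truth.

**Conjecture.** *For every fixed $R$, if $t_{\max}\le R\,t_{\min}$, then $K(t)\le n^{1+o(1)}$.*

The results above leave the conjecture open even when half the agents have weight $1$ and the other half have weight $\sqrt2$.
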